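\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\title{Stability of repeated $\varphi$-function steps\\ in the Arnoldi algorithm with structured orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the transient simulation of a passive network $C\dot x+Gx=u$, a time step of length $h$ can be written with any one of the functions $\varphi_0,\varphi_1,\varphi_2$. It is then evaluated by $m\ge2$ iterations of the $C$-orthogonal shift-and-invert Arnoldi algorithm with shift $\gamma$. The orthogonalization makes the $\varphi_0$ form contractive in energy. We ask whether the other two forms are stable when the step is repeated, and show, in exact arithmetic, that the answer depends on the ratio $h/(m\gamma)$. If $h\le\max(2,m-1)\gamma$, there is a norm of the transient which none of the three forms can increase, however stiff the network is. The factor $m-1$ is asymptotically optimal for this norm. If $h\ge(2+o(1))m\gamma$, the $\varphi_1$ and $\varphi_2$ forms grow exponentially on some strictly passive network with at most $2m+2$ unknowns. For piecewise linear sources and $h\le(1-\theta)(m-1)\gamma$, we also bound the global error in the $C$-norm. The bound is of first order in $\gamma$ and involves the network only through the second derivative of the exact solution.
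\end{abstract}

\section{Introduction}

The verification of a power delivery network (PDN) follows the response of a large and stiff RLC circuit over many changes of its load currents. The model is
\begin{equation}\label{sys}
C\dot x+Gx=u(t),\qquad x(t)\in\IR^N .
\end{equation}
Throughout the paper the network is \emph{passive}, by which we mean
\begin{equation}\label{ass}
C=C^\top\succeq0,\qquad G+G^\top\succeq0,\qquad G\ \textrm{nonsingular}.
\end{equation}
Matrix exponential methods advance (\ref{sys}) step by step, using one factorization of $C+\gamma G$ \cite{ZYW}. Each step is computed by the shift-and-invert Arnoldi method \cite{MN,EH}.

Chen, Cheng and Wang \cite{CCW}, continuing \cite{WCC}, analyze this method with Arnoldi vectors that are orthogonal with respect to $C$. They compare three forms of a step, based on $\varphi_0$, $\varphi_1$ and $\varphi_2$, with the empirical shift $\gamma=h/2$. In their single-step experiments the last two forms are the more accurate ones for small $h$. The known stability argument, however, concerns only $\varphi_0$: an orthogonal projection of a passive system is passive, so its exponential does not increase the energy \cite{GS,SKEW}. The other two forms contain explicit Taylor terms. They multiply the transient by a rational function of the system matrix which depends on the current vector, and which in general is unbounded at infinity. This leads to the question studied here. \emph{Are the $\varphi_1$ and $\varphi_2$ forms stable when they are repeated, and for which shifts?}

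The existing error theory does not answer it. Bounds that are independent of the stiffness are available for numerical ranges in a half plane \cite{Gri,CCW} or in a sector \cite{MN,XZ}. They control one step in terms of its starting vector, and iterating them allows a constant factor of growth per step. The closest results on repeated steps concern residual--time restarting. Botchev, Knizhnerman and Tyrtyshnikov \cite{BKT} prove convergence of the repeated $\varphi_1$ form for polynomial Krylov spaces of any dimension, with step lengths that depend on the matrix. For the shift-and-invert method, Botchev \cite{Bot} points out that this kind of restarting has no guaranteed accuracy, and proposes to adapt the shift. We know of no earlier stability theorem for the shift-and-invert $\varphi_1$ and $\varphi_2$ forms at a fixed Krylov dimension.

Our results are the following. They assume exact arithmetic and Krylov dimension $m\ge2$.
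\begin{itemize}
\item Let $S$ be the shift-and-invert operator. If $h\le\max(2,m-1)\gamma$, none of the three forms increases the norm $\|(I-S)v\|_C$ of the transient $v$ (Theorem~\ref{stab}). In particular the shift $\gamma=h/2$ is safe for every $m$.
\item If $h\le(1-\theta)(m-1)\gamma$ with $\theta>0$, and the source is linear on each step, the global error in the $C$-norm has an explicit bound of first order in $\gamma$, independent of the stiffness (Theorem~\ref{conv}). The form, the step length and the dimension may change from step to step.
\item If $h\ge(2.2m+4.2)\gamma$, or if $h\ge(2+\epsilon)m\gamma$ and $m$ is large, the $\varphi_1$ and $\varphi_2$ forms grow exponentially on some network with $C=I$ and $G$ positive definite (Theorem~\ref{blow}). For a fixed ratio $h/\gamma>2(m-1)$, even the $\varphi_0$ form fails to converge uniformly in the stiffness (Prop.~\ref{cfl}).
\item In the first statement, $m-1$ cannot be replaced by $(1+\epsilon)m$, and $\varphi_3$ cannot be added to the list (Prop.~\ref{sharp}).
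\end{itemize}
Thus the $\varphi_1$ and $\varphi_2$ forms are only conditionally stable, although they solve linear systems. Instability sets in at a value of $h/\gamma$ between $m-1$ and $(2+o(1))m$. We do not locate it more precisely.

Sections~\ref{proj} and~\ref{forms} define the scheme. Section~\ref{analysis} proves stability and the error bounds. Its main tool is Prop.~\ref{key}, an inequality for the Arnoldi residual that holds wherever the Ritz values lie. Section~\ref{counter} constructs the counterexamples. Three computations are deferred to the appendix.

\subsection{Solutions of the projected system}\label{proj}

Let $P_C$ be the Euclidean orthogonal projection onto $\cR:=\mathrm{range}(C)$. On $\cR$ we use the inner product $\langle x,y\rangle:=x^\top Cy$ and its norm $\|\cdot\|_C$. As in \cite{CCW}, we compute $x_\cR:=P_Cx$, and we do not estimate the component in the null space of $C$. By (\ref{sys}),
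\[
B\dot x_\cR+x_\cR=q(t),\qquad B:=P_CG^{-1}C,\quad q:=P_CG^{-1}u .
\]
For $x\in\cR$ we have $\langle Bx,x\rangle=(Cx)^\top G^{-1}(Cx)\ge0$. Hence $B$ and its adjoint have the same kernel in $\cR$, and $\cR$ is the orthogonal sum of this kernel and $\cV:=\mathrm{range}(B)$. Define
\[
A:=(B|_\cV)^{-1},\qquad\textrm{so that }\ \langle Av,v\rangle\ge0\ \textrm{ for } v\in\cV .
\]
We allow $\cV\ne\cR$. This is the index-two case, which is left aside in \cite{CCW}.

Let $0=t_0<t_1<\cdots$ and $h_n:=t_{n+1}-t_n$. We assume that $u$ is continuous, that it is linear on each $[t_n,t_{n+1}]$, and that the initial value is consistent, i.e., $x_\cR(0)-q(0)\in\cV$. On $[t_n,t_{n+1}]$ the solution is a linear function plus a transient in $\cV$,
\begin{equation}\label{exact}
x_\cR(t)=\ell_n(t)+e^{-(t-t_n)A}\big(x_\cR(t_n)-\ell_n(t_n)\big),\qquad \ell_n(t):=q(t)-B\dot q .
\end{equation}

\subsection{Three forms of the Krylov approximation}\label{forms}

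Fix $\gamma>0$ and introduce three invertible operators on $\cV$,
\[
A_\gamma:=\gamma A,\qquad S:=(I+A_\gamma)^{-1}=P_C(C+\gamma G)^{-1}C\big|_\cV,\qquad D:=I-S=A_\gamma S .
\]
The norm $\|Dv\|_C$ measures the change of $v$ in one backward Euler step of length $\gamma$. Passivity gives
\begin{equation}\label{pass}
\langle Sv,Dv\rangle\ge0\qquad(v\in\cV).
\end{equation}
Therefore $\|Sv\|_C^2+\|Dv\|_C^2\le\|v\|_C^2$, and $S$, $D$ and $S-D$ have norm at most $1$.

Let $\varphi_k(z):=\sum_{j\ge0}z^j/(j+k)!$. We measure time in units of $\gamma$, so that a step has length $\delta:=h/\gamma$. Primes denote derivatives in this scaled time $s$. For $v\in\cV$ and $k\ge0$,
\[
e^{-sA_\gamma}v=\tau(s)+s^k\varphi_k(-sA_\gamma)r,\qquad
\tau(s):=\sum_{j<k}\frac{(-sA_\gamma)^j}{j!}v,\quad r:=(-A_\gamma)^kv .
\]
Start the $C$-orthogonal Arnoldi algorithm at $r$, and let $\beta:=\|r\|_C$. After $m\ge2$ iterations,
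\begin{equation}\label{arn}
SW=WH+\eta\,we_m^\top,\qquad r=\beta We_1 ,
\end{equation}
where the $m+1$ columns of $[W,w]$ are $C$-orthonormal and $H$ is upper Hessenberg. By (\ref{pass}), for $c\ne0$ we have $c^\top Hc\ge\|SWc\|_C^2\ge\|Hc\|^2$ and $SWc\neq0$. So $H$ is invertible, and
\begin{equation}\label{Am}
A_m:=H^{-1}-I\quad\textrm{satisfies}\quad A_m+A_m^\top\succeq0 .
\end{equation}
The \emph{$\varphi_k$ form} of the step is the nonlinear map $\Phi_k(v):=y(\delta)$, where
\begin{equation}\label{step}
y(s):=\tau(s)+Wc(s),\qquad c(s):=\beta s^k\varphi_k(-sA_m)e_1 .
\end{equation}
The time stepping scheme replaces the exponential in (\ref{exact}) by this map:
\begin{equation}\label{scheme}
x_0:=x_\cR(0),\qquad x_{n+1}:=\ell_n(t_{n+1})+\Phi_{k_n}\big(x_n-\ell_n(t_n)\big).
\end{equation}
Step $n$ uses a form $k_n\in\{0,1,2\}$ and a dimension $m_n\ge2$. The shift is the same in all steps.

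If $r=0$, or if the Arnoldi algorithm reaches an invariant subspace, the step is exact. We then put $\eta=0$ and $w=0$, and the functions $g$ and $b$ below are zero.

\section{Stability and error analysis}\label{analysis}

\subsection{Residuals}

The analysis rests on two scalar functions,
\[
g(s):=\eta\,e_m^\top c(s),\qquad b(s):=g'(s)-g(s).
\]
Since $m\ge2$, we have $g(0)=0$. For $k=0$, the first identity in the next proposition is the residual formula of \cite{BGH}, multiplied by $S$. The last assertion is what singles out $k\le2$.

\begin{prop}\label{res}
For every $k\ge0$,
\begin{equation}\label{resid}
Sy'+Dy=b\,w,\qquad \langle Dy',w\rangle=\langle D\tau',w\rangle-g' .
\end{equation}
If $k\le2$, then $\langle D\tau',w\rangle=0$.
\end{prop}

\begin{proof}
Let $\pi(s):=s^{k-1}/(k-1)!$ for $k\ge1$, and $\pi:=0$ for $k=0$. Then $\tau'+A_\gamma\tau=-\pi r$ and $c'+A_mc=\pi\beta e_1$. Because $m\ge2$, (\ref{arn}) gives $Sr=\beta WHe_1$. Hence
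\[
S\tau'+D\tau=-\pi\beta WHe_1,\qquad
SWc'+DWc=WH(c'+A_mc)+(g'-g)w .
\]
The sum is the first identity. The second follows from $DWc'=W(I-H)c'-g'w$. Finally, $\tau'=0$ for $k\le1$. For $k=2$ we have $D\tau'=-DA_\gamma v=-Sr$, which lies in the range of $W$.
\end{proof}

\begin{prop}\label{key}
For every $k\ge0$ and $\delta>0$,
\begin{equation}\label{keyineq}
\int_0^\delta bg'\,ds\ \ge\ \int_0^\delta\Big(1-\frac{s}{m-1}\Big)b^2\,ds
\qquad\textrm{and}\qquad
\int_0^\delta bg'\,ds\ \ge\ \Big(1-\frac\delta2\Big)\int_0^\delta g'^2\,ds .
\end{equation}
\end{prop}

\begin{proof}
The second inequality follows from $\int_0^\delta bg'=\int_0^\delta g'^2-g(\delta)^2/2$ and $g(\delta)^2\le\delta\int_0^\delta g'^2$.

For the first we may assume $\eta\ne0$. Denote Laplace transforms by hats, so that $\hat c(\sigma)=\beta\sigma^{-k}(\sigma I+A_m)^{-1}e_1$. With $\zeta:=\sigma-1$,
\[
(\sigma I+A_m)^{-1}=\zeta^{-1}\big(I-(I+\zeta H)^{-1}\big),\qquad
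e_m^\top(I+\zeta H)^{-1}e_1=\frac{(-\zeta)^{m-1}\prod_{j<m}H_{j+1,j}}{\det H\,\det(\sigma I+A_m)} ,
\]
where the second formula is Cramer's rule for a Hessenberg matrix. Let $M:=m+k$, and let $a_1,\dots,a_M$ be the eigenvalues of $A_m$ followed by $k$ zeros. Since $\hat b=(\sigma-1)\hat g$, we obtain
\begin{equation}\label{lap}
\hat b(\sigma)=\kappa\,\frac{(\sigma-1)^{m-1}}{\prod_{i=1}^M(\sigma+a_i)},\qquad
\kappa:=\frac{(-1)^m\beta\eta\prod_{j<m}H_{j+1,j}}{\det H}.
\end{equation}
Logarithmic differentiation gives
\[
-\frac{d\hat b}{d\sigma}+(m-1)\hat g=\sum_{i=1}^M\frac{\hat b}{\sigma+a_i}.
\]
In the time domain this reads
\begin{equation}\label{virial}
s\,b+(m-1)g=\sum_{i=1}^M\xi_i,\qquad\textrm{where }\ \xi_i'+a_i\xi_i=b,\quad \xi_i(0)=0 .
\end{equation}
The function $b$ is real, and $\Re a_i\ge0$ by (\ref{Am}). Thus $\Re(b\,\bar\xi_i)\ge\frac12(|\xi_i|^2)'$. Multiplying (\ref{virial}) by $b$ and integrating yields
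\begin{equation}\label{pos}
\int_0^\delta s\,b^2\,ds+(m-1)\int_0^\delta bg\,ds\ \ge\ \frac12\sum_{i=1}^M|\xi_i(\delta)|^2\ \ge\ 0 .
\end{equation}
It remains to use $bg'=b^2+bg$.
\end{proof}

\subsection{A non-increasing norm}

\begin{thm}\label{stab}
Assume (\ref{ass}). Let $k\in\{0,1,2\}$, $m\ge2$ and $h\le\max(2,m-1)\,\gamma$. Then
\begin{equation}\label{mono}
\|(I-S)\Phi_k(v)\|_C\le\|(I-S)v\|_C\qquad\textrm{for all } v\in\cV .
\end{equation}
\end{thm}

\begin{proof}
Take the inner product of the first identity in (\ref{resid}) with $Dy'$, use the second, and integrate:
\begin{equation}\label{energy}
\tfrac12\|Dy(\delta)\|_C^2-\tfrac12\|Dv\|_C^2=-\int_0^\delta\langle Sy',Dy'\rangle\,ds-\int_0^\delta bg'\,ds .
\end{equation}
Both integrals are nonnegative, by (\ref{pass}) and Prop.~\ref{key}.
\end{proof}

With a margin in the step size condition, (\ref{energy}) also controls the residuals of all steps together. The condition we use is
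\begin{equation}\label{margin}
h_n\le(1-\theta)(m_n-1)\gamma\quad\textrm{for all } n,\qquad\textrm{with a fixed }\theta\in(0,1).
\end{equation}
By Prop.~\ref{key}, it implies $\int bg'\ge\theta\int b^2$ on every step. In the proofs below, the functions $y,g,b$ and the vectors $w$ of consecutive steps are joined into piecewise defined functions of $s=t/\gamma$.

\begin{cor}\label{dc}
Assume (\ref{ass}), let $u$ be constant, and put $v_n:=x_n-P_CG^{-1}u$. If $h_n\le\max(2,m_n-1)\gamma$ for all $n$, the sequence $(v_n)$ is bounded. Under (\ref{margin}),
\[
\|v_n\|_C\le\Big(\sqrt2+\sqrt{\frac{t_n}{2\theta\gamma}}\,\Big)\|v_0\|_C .
\]
If, in addition to (\ref{margin}), $G$ is positive definite and $t_n\to\infty$, then $v_n\to0$.
\end{cor}

\begin{proof}
The first claim follows from (\ref{mono}), because $D$ is invertible. Under (\ref{margin}), summing (\ref{energy}) over the steps gives $2\theta\int b^2\le\|Dv_0\|_C^2$. The function $y$ is continuous, and $(Sy)'+A_\gamma(Sy)=bw$ by (\ref{resid}). As $\|e^{-sA_\gamma}\|_C\le1$,
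\[
\|Sv_n\|_C\le\|Sv_0\|_C+\int_0^{t_n/\gamma}|b|\,ds\le\|Sv_0\|_C+\sqrt{\frac{t_n}{2\theta\gamma}}\,\|Dv_0\|_C .
\]
Add $\|Dv_n\|_C\le\|Dv_0\|_C$ and use $\|Sv_0\|_C+\|Dv_0\|_C\le\sqrt2\|v_0\|_C$. If $G$ is positive definite, $e^{-sA_\gamma}$ decays exponentially. Its convolution with the square integrable function $bw$ then tends to zero, and so do $Sy$ and $y$.
\end{proof}

\subsection{Global error bounds}

The maps $\Phi_k$ are nonlinear, so (\ref{mono}) does not compare two numerical solutions. The same computation does compare a numerical solution with the exact one. Below, $\ddot x$ denotes the second derivative of $x_\cR$ inside the intervals $(t_j,t_{j+1})$.

\begin{thm}\label{conv}
Assume (\ref{ass}) and (\ref{margin}), with source and initial value as in Section~\ref{proj}. Then the scheme (\ref{scheme}) satisfies
\begin{equation}\label{bound}
\|x_n-x_\cR(t_n)\|_C\le\gamma\left(\frac{\sqrt{t_n}}{\theta}+\sqrt{\frac{\gamma}{2\theta}}\right)\left(\int_0^{t_n}\|\ddot x(t)\|_C^2\,dt\right)^{1/2}.
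\end{equation}
\end{thm}

\begin{proof}
On each step, let $\bar y$ be the exact transient in (\ref{exact}), and let $E:=y-\bar y$. Then $E$ is continuous across the steps, $E(0)=0$, and $E(s_n)=x_n-x_\cR(t_n)$ at $s_n:=t_n/\gamma$. From $\bar y'=-A_\gamma\bar y$ we get $D\bar y'=-S\bar y''$. Hence Prop.~\ref{res} gives
\begin{equation}\label{erreq}
SE'+DE=bw,\qquad \langle DE',w\rangle=-g'+\langle S\bar y'',w\rangle .
\end{equation}
Take the inner product of the first equation with $DE'$ and integrate. By (\ref{pass}) and Prop.~\ref{key},
\begin{equation}\label{erren}
\tfrac12\|DE(s_n)\|_C^2+\theta\int_0^{s_n}b^2\,ds\le\int_0^{s_n}b\,\langle S\bar y'',w\rangle\,ds .
\end{equation}
Let $\|b\|_2$ be the norm in $L^2(0,s_n)$, and let $Y^2:=\int_0^{s_n}\|\bar y''\|_C^2\,ds=\gamma^3\int_0^{t_n}\|\ddot x\|_C^2\,dt$. The right side of (\ref{erren}) is at most $\|b\|_2Y$. Therefore
\[
\|b\|_2\le Y/\theta,\qquad \|DE(s_n)\|_C\le Y/\sqrt{2\theta}.
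\]
The first equation in (\ref{erreq}) is $(SE)'+A_\gamma(SE)=bw$, so $\|SE(s_n)\|_C\le\sqrt{s_n}\,\|b\|_2$. Now use $E=SE+DE$.
\end{proof}

\begin{rem}
For constant $h$ and $m$, the shift $\gamma=2h/(m-1)$ gives $\theta=1/2$, and (\ref{bound}) is of order $h/m$. Neither $\|A\|_C$, nor a sector angle, nor any smoothness of the numerical solution enters the bound.
\end{rem}

\subsection{Error bounds with $h/\gamma$ fixed}

When $h/\gamma$ is fixed, as in \cite{CCW}, the right side of (\ref{bound}) does not tend to zero with growing $m$. The middle term of (\ref{pos}), which we have discarded so far, supplies such a decay. The proof is in Appendix~\ref{appfixed}. We do not claim that the powers of $m$ are optimal.

\begin{thm}\label{fixed}
Assume (\ref{ass}), with source and initial value as in Section~\ref{proj}. Let all steps have length $h=\delta\gamma$ and dimension $m\ge2\delta+1$. There is a constant $K$, depending only on $\delta$, such that
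\[
\|x_n-x_\cR(t_n)\|_C\le K\left(\frac{t_nh}{m^{1/2}}+\frac{t_n^{1/2}h^{3/2}}{m^{1/4}}\right)\sup_{0<t<t_n}\|\ddot x(t)\|_C .
\]
\end{thm}

\section{Counterexamples}\label{counter}

In this section $C=I$ and $u=0$, so that $A=G$.

\subsection{Lossless networks}

The next proposition shows the limits of Theorem~\ref{stab}. It is proved in Appendix~\ref{appsharp}.

\begin{prop}\label{sharp}
In each of the following cases, (\ref{mono}) fails for some nonsingular skew-symmetric $G$, some $v$ and some $\gamma$, with $h=\delta\gamma$.
\begin{enumerate}
\item[(a)] $k=0$, $m=2$ and any $\delta>2$; also $k=2$, $m=3$ and $\delta=3$.
\item[(b)] Any $k\in\{0,1,2\}$, any $\epsilon\in(0,1)$, any sufficiently large $m$, and a suitable $\delta\le(1+\epsilon)m$.
\item[(c)] $k=3$, any even $m$, and any sufficiently small $\delta$.
\end{enumerate}
\end{prop}

By (a), the empirical value $\gamma=h/2$ of \cite{CCW} is exactly the smallest shift for which (\ref{mono}) holds for all passive networks, all three forms and all $m\ge2$.

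\subsection{Exponential growth of the $\varphi_1$ and $\varphi_2$ forms}

The failure of one norm inequality is not yet an instability. To obtain one, we build a network on which every step produces the same Ritz values. Such stationary regimes are familiar from restarted iterations for linear systems \cite{For}.

\begin{thm}\label{blow}
Let $k\in\{1,2\}$, $m\ge2$ and $\delta=h/\gamma$. Suppose that
\begin{equation}\label{large}
e^{-\alpha\delta}\Big(\frac{1+\alpha}{1-\alpha}\Big)^m\le\alpha^3\qquad\textrm{for some }\alpha\in(0,1).
\end{equation}
Then there are a real normal matrix $G$ of order at most $2m+2$ with $G+G^\top\succ0$, a vector $x_0\ne0$ and a number $\rho>1$, such that the iterates $x_{n+1}=\Phi_k(x_n)$ satisfy
\[
\|x_n\|=\rho^n\|x_0\|\qquad\textrm{for all } n .
\]
\end{thm}

With $\alpha=1/2$, condition (\ref{large}) holds for $\delta\ge2.2m+4.2$. With a small fixed $\alpha$, it holds for $\delta\ge(2+\epsilon)m$ and all large $m$.

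Recall that $Wc(\delta)=p(S)r$, where $p$ has degree less than $m$ and interpolates $\lambda\mapsto\delta^k\varphi_k(-\delta(\lambda^{-1}-1))$ at the eigenvalues of $H$ \cite{Saad}. Suppose that all these eigenvalues equal $1/2$. Then $p$ is a fixed Taylor polynomial, and $\Phi_k(v)=R(A_\gamma)v$ with
\begin{equation}\label{Rdef}
R(a):=\sum_{j<k}\frac{(-\delta a)^j}{j!}+(-a)^kp\Big(\frac1{1+a}\Big).
\end{equation}
This real rational function has $R(0)=1$ and $R(1)=e^{-\delta}$. Appendix~\ref{appR} proves the following estimate.

\begin{prop}\label{Rbig}
For $k\in\{1,2\}$, condition (\ref{large}) implies $|R(i\omega)|\ge(1+\omega^2/2)/\sqrt{1+\omega^2}$ for all real $\omega$. In particular $|R(i\omega)|>1$ for $\omega\ne0$, and $R$ has a pole at infinity.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{blow}]
Regard $R$ as a function of $z:=(1-a)/(1+a)$. It is analytic in the open unit disk, and $|R|>1$ on the unit circle except at $z=1$, where $R=1$. Let $\Lambda_\rho:=\{z:|z|<1,\ |R|=\rho\}$. We claim that, for some $\rho>1$, the origin of $\IR^m$ lies in the convex hull of the vectors
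\[
\big(\Re z^{-1},\dots,\Re z^{-m}\big),\qquad z\in\Lambda_\rho .
\]

Suppose not. Then for every $\rho>1$ there is a real unit vector $d^{(\rho)}$ with $\sum_jd_j^{(\rho)}\Re z^{-j}\ge0$ on $\Lambda_\rho$. Let $d$ be a limit point of these vectors as $\rho\downarrow1$, and put $U(z):=\sum_jd_j\Re z^{-j}$. Let $\Omega$ be the component of $\{|R|<1\}$ that contains $z=0$. It lies in the open disk, and so does $\partial\Omega\setminus\{1\}$. Since $R$ is an open map, each neighborhood of a point of $\partial\Omega\setminus\{1\}$ meets $\Lambda_\rho$ for all $\rho$ close to $1$. Hence $U\ge0$ on $\partial\Omega\setminus\{1\}$. By the maximum principle $\partial\Omega$ has no isolated points, so $U\ge0$ on all of $\partial\Omega$. But $U$ is harmonic on the Riemann sphere minus the origin, and $U(\infty)=0$. The minimum principle, applied in the unbounded component of the complement of $\overline\Omega$, gives $U\equiv0$. This contradicts $\|d\|=1$ and proves the claim.

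By Carath\'eodory's theorem there are at most $m+1$ points $z_l\in\Lambda_\rho$ and weights $\nu_l>0$ with
\[
\sum_l\nu_l\,\Re z_l^{-j}=0,\qquad j=1,\dots,m .
\]
Write $(1-z_l)/(1+z_l)=\mu_l+i\omega_l$, so that $\mu_l>0$. Let $\gamma G$ be block diagonal with the blocks
\[
\begin{pmatrix}\mu_l&-\omega_l\\ \omega_l&\mu_l\end{pmatrix}.
\]
Choose $x_0$ so that block $l$ of $r=(-\gamma G)^kx_0$ has squared norm $\nu_l|z_l|^{-2m}$. On block $l$, identified with the complex plane, $T:=2S-I$ acts as multiplication by $z_l\neq0$. Therefore
\[
\langle T^mr,T^jr\rangle=\sum_l\nu_l|z_l|^{-2m}\,\Re\big(\bar z_l^{\,m}z_l^{\,j}\big)=\sum_l\nu_l\,\Re z_l^{\,j-m}=0,\qquad 0\le j<m .
\]
Since $T^mr\ne0$, the Arnoldi algorithm does not break down, and its monic orthogonal polynomial of degree $m$ in $T$ is $z^m$. This is the characteristic polynomial of $2H-I$. So all eigenvalues of $H$ equal $1/2$, and $x_1=R(\gamma G)x_0$. This operation multiplies the norm of every block by the same number $\rho$. The orthogonality relations above therefore hold for $x_1$ too, and induction completes the proof.
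\end{proof}

\subsection{Non-convergence of the $\varphi_0$ form}

By (\ref{Am}), the $\varphi_0$ form never increases $\|v\|_C$. Its convergence nevertheless requires a condition like (\ref{margin}). The reason is the domain of dependence argument of Courant, Friedrichs and Lewy \cite{CFL}.

\begin{prop}\label{cfl}
Fix $m\ge2$ and $\delta>2(m-1)$, and let $h=1/n$, $\gamma=h/\delta$. There are nonsingular skew-symmetric matrices $G$ and initial values, depending on $n$, such that $\|x(t)\|$ and $\|\ddot x(t)\|$ are bounded uniformly in $n$ and $t$, while the $\varphi_0$ form gives $\liminf_{n\to\infty}\|x_n-x(1)\|\ge1$.
\end{prop}

\begin{proof}
Take an even $N\ge2/\gamma$, and define $Te_j:=e_{j+1}$ for $j<N$ and $Te_N:=-e_1$. This orthogonal matrix has no eigenvalue $\pm1$. So $G:=\gamma^{-1}(I-T)(I+T)^{-1}$ is skew-symmetric and nonsingular, $S=(I+T)/2$, and $\gamma^{-1}D$ is a difference quotient with spacing $2\gamma$.

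Define $\epsilon>0$ by $1-2\epsilon=2(m-1)/\delta$. Take $\psi\in C_c^\infty(0,\epsilon)$ with $\int\psi^2=1$, and set $\Psi_j(t):=\sqrt{2\gamma}\,\psi(2\gamma j-t)$ and $x_0:=S^2\Psi(0)$. Then $\|x(t)\|=\|x_0\|$ and $\|\ddot x(t)\|=\|\gamma^{-2}D^2\Psi(0)\|$ are bounded. For $0\le t\le1$, Taylor expansion gives $\|S\dot\Psi+\gamma^{-1}D\Psi\|=O(\gamma)$. Thus $S^2\Psi$ solves $\dot x+Gx=0$ up to a residual $O(\gamma)$, and $x(1)=S^2\Psi(1)+O(\gamma)$. The vector $S^2\Psi(1)$ has norm $1+o(1)$ and is supported where $2\gamma j>1$.

On the other hand, $x_n$ is a polynomial in $T$ of degree at most $n(m-1)$, applied to $x_0$. It is supported where $2\gamma j\le\epsilon+4\gamma+2\gamma n(m-1)=1-\epsilon+4\gamma$. For large $n$ the two supports are disjoint.
\end{proof}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{fixed}}\label{appfixed}

Consider one step, and let $J:=\int_0^\delta b^2$, $F(s):=\int_0^sg^2$ and $\xi:=sb+(m-1)g$. Apply (\ref{pos}) on $[0,s]$, where $0<s\le\delta$. By (\ref{virial}) and the Cauchy--Schwarz inequality,
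\[
sJ+(m-1)\big(\tfrac12F'-F\big)\ \ge\ \frac{\xi^2}{2M}\ \ge\ g\xi-\frac M2g^2 .
\]
Here $g^2=F'$, $gb=\frac12F''-F'$ and $M\le m+2$. Hence
\[
\tfrac s2F''+(m-1)F\le sJ+\big(s+\tfrac32\big)F' .
\]
From $g(s)=\int_0^se^{s-s'}b(s')\,ds'$ we get $F'\le se^{2\delta}J$. With $K_1:=2+(2\delta+3)e^{2\delta}$ and $\nu^2:=2(m-1)/\delta$, it follows that $F''+\nu^2F\le K_1J$. Multiply by $2F'\ge0$ and integrate from $0$:
\[
F'^2\le2K_1JF-\nu^2F^2\le(K_1J/\nu)^2 .
\]
So $g^2\le K_1J/\nu$ on $[0,\delta]$. Put $\epsilon:=(1+\delta)(K_1/\nu)^{1/2}$, which is $O(m^{-1/4})$. For a smooth function $\psi$ with values in $\cV$, integration by parts gives $\int_0^\delta b\psi=g(\delta)\psi(\delta)-\int_0^\delta g\,(\psi+\psi')$, and so
\begin{equation}\label{weak}
\Big\|\int_0^\delta b\,\psi\,ds\Big\|_C\le\epsilon\sqrt J\,\max\Big\{\|\psi(\delta)\|_C,\ \max_{[0,\delta]}\|\psi+\psi'\|_C\Big\}.
\end{equation}

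Let $J_j$ be the value of $J$ in step $j$, and let $\mu:=\gamma^2\sup\|\ddot x\|_C$. First take $\psi=S\bar y''$, for which $\psi+\psi'=(S-D)\bar y''$. Condition (\ref{margin}) holds with $\theta=1/2$, so (\ref{erren}) and (\ref{weak}) give
\[
\|DE(s_n)\|_C^2+\sum_{j<n}J_j\le2\epsilon\mu\sum_{j<n}\sqrt{J_j}.
\]
Consequently $\|DE(s_n)\|_C\le\sqrt n\,\epsilon\mu$ and $\sum_{j<n}\sqrt{J_j}\le2n\epsilon\mu$. Next take $\psi=e^{-(\delta-s)A_\gamma}Sw$, for which $\psi+\psi'=e^{-(\delta-s)A_\gamma}w$. Since $(S^2E)'+A_\gamma(S^2E)=bSw$, variation of constants gives
\[
\|S^2E(s_n)\|_C\le\epsilon\sum_{j<n}\sqrt{J_j}\le2n\epsilon^2\mu .
\]
Finally $E=S^2E+(I+S)DE$, so $\|E(s_n)\|_C\le2(n\epsilon^2+\sqrt n\,\epsilon)\mu$. Insert $n=t_n/h$ and $\gamma=h/\delta$. \qed

\subsection{Proof of Prop.~\ref{sharp}}\label{appsharp}

Fix a nonsingular skew-symmetric $G$ of order greater than $m$ with distinct eigenvalues, and a cyclic vector $v$. Then there is no breakdown, $\kappa\ne0$, and $\langle Sy',Dy'\rangle=0$. Let $\gamma\to0$ with $\delta$ fixed. Then $H\to I$ and all $a_i\to0$. By (\ref{lap}), $g/\kappa$ and its derivatives converge uniformly on $[0,\delta]$ to a function $g_*$ and its derivatives, where $\hat g_*=(\sigma-1)^{m-2}\sigma^{-M}$. In terms of Laguerre polynomials,
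\[
g_*'(s)=\frac{d!}{(d+k)!}\,s^kL_d^{(k)}(s),\qquad d:=m-2 .
\]
Put $b_*:=g_*'-g_*$. In the limit, (\ref{virial}) becomes $sb_*+(m-1)g_*=M\int_0^sb_*$. Differentiation gives $(M-1)b_*=sg_*''+(m-1-s)g_*'$, and therefore
\begin{equation}\label{lag}
(M-1)\int_0^\delta b_*g_*'\,ds=\frac\delta2\,g_*'(\delta)^2+\int_0^\delta\Big(m-\frac32-s\Big)g_*'^{\,2}\,ds .
\end{equation}
For $k\le2$, by (\ref{energy}), it suffices to show that (\ref{lag}) is negative.

(a) For $k=0$ and $m=2$ we have $g_*'=1$, and (\ref{lag}) equals $\delta-\delta^2/2$. For $k=2$ and $m=3$ we have $g_*'=s^2(3-s)/6$. This vanishes at $\delta=3$, and the mean of $s$ on $[0,3]$ with weight $g_*'^{\,2}$ is $15/8>3/2$.

(b) We use the Plancherel--Rotach formula \cite[Theorem 8.22.8]{Sze}. For $s=(4d+2k+2)\cos^2\vartheta$, uniformly for $\vartheta$ in compact subsets of $(0,\pi/2)$,
\[
e^{-s/2}L_d^{(k)}(s)=\frac{(-1)^d\,d^{k/2-1/4}}{(\pi\sin\vartheta)^{1/2}s^{k/2+1/4}}
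\Big\{\sin\Big[\Big(d+\frac{k+1}2\Big)(\sin2\vartheta-2\vartheta)+\frac{3\pi}4\Big]+O(d^{-1})\Big\}.
\]
On $[m,2m]$ the prefactor is of exact order $m^{-1/2}$. The phase has $s$-derivative $\frac12\tan\vartheta$, which is bounded above and away from zero. So for large $m$ we can choose a zero $\delta$ of $L_d^{(k)}$ in $[(1+2\epsilon/3)m,(1+\epsilon)m]$. Then (\ref{lag}) is a positive multiple of
\[
\int_0^\delta\Big(m-\frac32-s\Big)s^{2k}L_d^{(k)}(s)^2\,ds .
\]
The interval $[(1+\epsilon/3)m,(1+2\epsilon/3)m]$ contributes at most $-c_\epsilon e^{(1+\epsilon/3)m}$, with $c_\epsilon>0$. The integrand is positive only for $s<m$. Since $\int_0^\infty e^{-s}s^kL_d^{(k)}(s)^2ds=(d+k)!/d!\le m^k$, the positive part is at most $m^{2k+1}e^m$. The total is negative for large $m$.

(c) For $k=3$ we have $D\tau'=(D^{-1}-I-S)r-sSr$, so $\langle D\tau',w\rangle=\langle D^{-1}r,w\rangle$. The matrix $I-H$ is invertible: $Hc=c$ and $\|S\|\le1$ would give $DWc=0$. By (\ref{arn}),
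\[
D^{-1}W=W(I-H)^{-1}+\eta\,D^{-1}w\,e_m^\top(I-H)^{-1}.
\]
Moreover $\langle D^{-1}w,w\rangle=1$, because $D^{-1}-I=A_\gamma^{-1}$ is skew-symmetric. Cramer's rule now gives $\langle D^{-1}r,w\rangle=(-1)^m\kappa/\det A_m$. Repeating the derivation of (\ref{energy}) with this extra term, we obtain
\[
\frac{\|Dy(\delta)\|^2-\|Dv\|^2}{2\kappa^2}=-\int_0^\delta b_*g_*'\,ds+o(1)+\frac{(-1)^m}{\det A_m}\Big(\int_0^\delta b_*\,ds+o(1)\Big).
\]
Here $\det A_m$ is positive by (\ref{Am}), and it tends to $0$. Also $b_*(s)=s^3/6+O(s^4)$. For even $m$ and small $\delta$, the right side tends to $+\infty$. \qed

\subsection{Proof of Prop.~\ref{Rbig}}\label{appR}

By (\ref{Rdef}), $P(a):=(1+a)^{m-1}R(a)$ is a polynomial of degree less than $m+k$. The difference $R(a)-e^{-\delta a}$ vanishes to order $k$ at $0$ and to order $m$ at $1$. Hence $P(a)/(a^k(1-a)^m)$ is the sum of the principal parts at $0$ and $1$ of $a^{-k}\Theta(a)$, where
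\[
\Theta(a):=e^{-\delta a}\frac{(1+a)^{m-1}}{(1-a)^m}.
\]
Let $\Gamma$ be the circle with diameter $[\alpha,1/\alpha]$. For $a$ outside $\Gamma$ it follows that
\[
R(a)=\frac{(1-a)^m}{(1+a)^{m-1}}\,Q(a),\qquad
Q(a):=1+(k-1)\Theta'(0)\,a+\frac1{2\pi i}\oint_\Gamma\frac{a^k\,\Theta(\zeta)}{\zeta^k(a-\zeta)}\,d\zeta .
\]
As $Q$ is a real rational function, $\Re Q(i\omega)=\frac12(Q(i\omega)+Q(-i\omega))$. For both $k=1$ and $k=2$ this gives
\begin{equation}\label{ReQ}
\Re Q(i\omega)=1+\frac1{2\pi i}\oint_\Gamma\frac{\omega^2}{\omega^2+\zeta^2}\,\frac{\Theta(\zeta)}{\zeta}\,d\zeta .
\end{equation}

The map $z(\zeta)=(1-\zeta)/(1+\zeta)$ sends $\Gamma$ to the circle $|z|=\varrho:=(1-\alpha)/(1+\alpha)$. On $\Gamma$ we have $|\zeta|\ge\Re\zeta\ge\alpha$, and by (\ref{large}),
\[
|\Theta(\zeta)|\le\frac{e^{-\alpha\delta}\varrho^{-m}}{1+\alpha}\le\frac{\alpha^3}{1+\alpha}.
\]
From $|z(\zeta)-z(\pm i\omega)|\ge1-\varrho$ and $|dz|=2|1+\zeta|^{-2}|d\zeta|$ we get
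\[
|\omega^2+\zeta^2|\ge\frac{\alpha^2}{(1+\alpha)^2}\,|1+\zeta|^2(1+\omega^2),\qquad
\frac1{2\pi}\oint_\Gamma\frac{|d\zeta|}{|1+\zeta|^2}=\frac\varrho2 .
\]
So the last term of (\ref{ReQ}) has modulus at most $\frac{1-\alpha}2\,\omega^2/(1+\omega^2)$. Therefore
\[
|R(i\omega)|=\sqrt{1+\omega^2}\,|Q(i\omega)|\ge\sqrt{1+\omega^2}\,\Big(1-\frac{\omega^2}{2(1+\omega^2)}\Big)=\frac{1+\omega^2/2}{\sqrt{1+\omega^2}},
\]
as claimed. \qed

\begin{thebibliography}{SKEW99}

\bibitem[BGH13]{BGH} M.~A. Botchev, V.~Grimm and M.~Hochbruck. Residual, restarting, and Richardson iteration for the matrix exponential. \emph{SIAM J. Sci. Comput.}, 35, 2013.

\bibitem[BKT20]{BKT} M.~A. Botchev, L.~A. Knizhnerman and E.~E. Tyrtyshnikov. A residual concept for Krylov subspace evaluation of the $\varphi$ matrix function. arXiv:2010.08494, 2020.

\bibitem[Bot19]{Bot} M.~A. Botchev. An accurate restarting for shift-and-invert Krylov subspaces computing matrix exponential actions of nonsymmetric matrices. arXiv:1912.02643, 2019.

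\bibitem[CCW20]{CCW} P.~Chen, C.-K. Cheng and X.~Wang. Arnoldi algorithms with structured orthogonalization. arXiv:2005.14468, 2020.

\bibitem[CFL28]{CFL} R.~Courant, K.~Friedrichs and H.~Lewy. \"Uber die partiellen Differenzengleichungen der mathematischen Physik. \emph{Math. Ann.}, 100, 1928.

\bibitem[EH06]{EH} J.~van den Eshof and M.~Hochbruck. Preconditioning Lanczos approximations to the matrix exponential. \emph{SIAM J. Sci. Comput.}, 27, 2006.

\bibitem[For68]{For} G.~E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. \emph{Numer. Math.}, 11, 1968.

\bibitem[Gri12]{Gri} V.~Grimm. Resolvent Krylov subspace approximation to operator functions. \emph{BIT}, 52, 2012.

\bibitem[GS92]{GS} E.~Gallopoulos and Y.~Saad. Efficient solution of parabolic equations by Krylov approximation methods. \emph{SIAM J. Sci. Stat. Comput.}, 13, 1992.

\bibitem[MN04]{MN} I.~Moret and P.~Novati. RD-rational approximations of the matrix exponential. \emph{BIT}, 44, 2004.

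\bibitem[Saa92]{Saad} Y.~Saad. Analysis of some Krylov subspace approximations to the matrix exponential operator. \emph{SIAM J. Numer. Anal.}, 29, 1992.

\bibitem[SKEW99]{SKEW} L.~M. Silveira, M.~Kamon, I.~Elfadel and J.~White. A coordinate-transformed Arnoldi algorithm for generating guaranteed stable reduced-order models of RLC circuits. \emph{Comput. Methods Appl. Mech. Engrg.}, 169, 1999.

\bibitem[Sze75]{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\bibitem[WCC20]{WCC} X.~Wang, P.~Chen and C.-K. Cheng. Stability and convergency exploration of matrix exponential integration on power delivery network transient simulation. \emph{IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.}, 39, 2020.

\bibitem[XZ26]{XZ} F.~Xue and T.~Zhang. Convergence of repeated-pole rational approximation of the exponential on infinite sectors. arXiv:2610.09251, 2026.

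\bibitem[ZYW$^+$16]{ZYW} H.~Zhuang, W.~Yu, S.-H. Weng, I.~Kang, J.-H. Lin, X.~Zhang, R.~Coutts and C.-K. Cheng. Simulation algorithms with exponential integration for time-domain analysis of large-scale power delivery networks. arXiv:1505.06699v3, 2016.

\end{thebibliography}

\end{document}
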